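\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Risk}{\mathfrak{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piE}{\pi^{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\AMI}{\textnormal{\itshape AMI}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

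\begin{document}
\title{Minimax Offline Imitation Learning with Trajectory-Level Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate of offline imitation learning when the imitator is judged by discriminators that see whole trajectories.
Such discriminators express risk profiles, joint laws of several returns, and non-Markovian rewards.
The expert may depend on the entire history, the transitions are unknown, and no interaction is allowed.
For $S$ states, $A$ actions, horizon $H$, and the worst class of $2^D$ discriminators with values in $[0,1]$, we prove that the number of demonstrations needed for accuracy $\varepsilon$ is
\[
\tTheta\Big(\frac{D}{\varepsilon^2}+\frac{SAH}{\varepsilon}\min\Big\{\frac1\varepsilon,\sqrt S\Big\}\Big).
\]
The first term is the cost with known transitions.
The second is the price of not knowing them, and it is paid even for one discriminator and a deterministic optimal expert.
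Our algorithm makes the transition model part of the adversary, so the model never has to be accurate.
As an application, we match the expert's return distribution for all rewards at once, offline, with no more demonstrations than the previous bound required with known transitions.
The bound is optimal at high accuracy.

\medskip
\noindent\textbf{Keywords:} imitation learning, return distribution matching, history-dependent policies, online learning, sample complexity
\end{abstract}

\section{Introduction}\label{sec:intro}
Imitation learning aims to reproduce the behavior of an expert in a Markov decision process (MDP) from demonstrations.
A standard way to measure success is to fix a class of discriminators and to require that none of them separate the imitator from the expert \cite{abbeel,syed,ho}.
In the classical theory a discriminator is a sum of per-step rewards.
Only the occupancy measure then matters, Markov policies suffice, and the tabular offline problem is well understood \cite{rajaraman,foster}.

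Many properties of behavior are not sums of per-step rewards.
Examples are the probability of a large loss, the dependence between two objectives, and the order in which subgoals are completed.
Risk-sensitive imitation \cite{santara,lacotte} was introduced for this reason, and Lazzati and Metelli \cite{lazzati} formulated it as matching the law of the return.
They showed that Markov policies no longer suffice and proved polynomial sample bounds in two situations: one known scalar reward, and an unknown reward together with known transitions.
They left the extension of their model-based method to unknown transitions for future work.

The usual tools do not give sharp answers once the transitions are unknown.
Behavior cloning pays for the size of the policy class, and the class of history-dependent policies has dimension exponential in the horizon.
One can instead learn a model that is accurate for all policies and all discriminators.
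This means estimating each transition law in total variation, at a cost of order $S^2A/\varepsilon^2$.
The following question has remained open: \emph{for a general class of trajectory-level discriminators and an arbitrary expert, how many additional demonstrations does it cost not to know the transitions?}

In this work we answer the question up to logarithmic factors.
The cost is additive, it does not grow with the class of discriminators, and in the worst case it equals $\min\{SAH/\varepsilon^2,\ S^{3/2}AH/\varepsilon\}$.
The upper bound rests on one observation.
Suppose that a policy is optimal in our current model but does worse than the expert in the true MDP.
Then the value function of the model, read along demonstrations and along rollouts, points in a direction in which the model is wrong.
A multiplicative update in that direction reduces the relative entropy between the true transitions and the model.
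This entropy starts at no more than $\log S$ per state, action and step, so few updates are possible.
The argument needs no uniform convergence over policies, histories or value functions.

\subsection{Contributions}
\begin{itemize}
\item
We prove a lower bound of order $\min\{1,\sqrt{SAH/N},\,S^{3/2}AH/N\}$ on the error of any offline learner with $N$ demonstrations.
It holds for a single known discriminator and a deterministic expert that maximizes it (Theorem~\ref{thm:lower}).
\item
We propose adversarial-model imitation (\AMI).
For every class of discriminators, its error is at most the sequential Rademacher complexity of the class plus the term above, up to logarithmic factors and a term of order $N^{-1/2}$ (Theorem~\ref{thm:upper}).
This determines the minimax rate over classes of a given size, for all sample sizes (Corollary~\ref{cor:minimax}).
\item
We apply the result to return distribution matching.
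With unknown reward and unknown transitions, the bound is never worse than the known-transition bound of \cite{lazzati}, and its leading term is optimal (Corollary~\ref{cor:robust}).
For vector-valued returns, the size of the MDP does not multiply the nonparametric term (Corollary~\ref{cor:vector}).
\end{itemize}
All of these results concern sample complexity.
We make no claim of computational efficiency.

\subsection{Organization}
Section~\ref{sec:background} sets up the problem and reviews earlier work.
Section~\ref{sec:lower} states the lower bounds.
Section~\ref{sec:algorithm} gives the algorithm and the matching upper bound, and Section~\ref{sec:rdm} applies it to return distributions.
The appendices contain all proofs.

\section{Backgrounds}\label{sec:background}
This section fixes the notation, defines the learning problem, and places our results in the literature.

\subsection{Notation}
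We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\simeq b$ if $a\lesssim b\lesssim a$.
The symbols $\tO$ and $\tTheta$ hide factors polylogarithmic in $S,A,H,N,D,1/\varepsilon$ and $1/\delta$.
We let $[k]=\{1,\dots,k\}$.
For a signed measure $\nu$ and a function $f$ on a finite set, $\nu(f)=\sum_z\nu(z)f(z)$, and $\delta_z$ is the point mass at $z$.
Relative entropy $\KL$ and mutual information $I$ are in nats.
Throughout,
\begin{equation}\label{eq:Psi}
M:=SAH,\qquad \Psi(N):=\min\Big\{\sqrt{\frac MN},\ \frac{\sqrt S\,M}{N}\Big\}.
\end{equation}

\subsection{Preliminaries}
\paragraph{Observation Model}
The MDP has a state space $\cS$ of size $S$, an action space $\cA=[A]$, a horizon $H$ and an initial law $\rho$.
A \emph{cell} is a triple $c=(h,s,a)\in[H]\times\cS\times\cA$, so there are $M$ cells.
The next state after cell $c$ has law $P_c$.
A history is a sequence $x_h=(s_1,a_1,\dots,s_h)$, and $\cX$ is the set of complete trajectories $\tau=x_{H+1}$.
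A policy maps histories to distributions over actions.
It may also draw private randomness at the start of the episode, which does not enlarge the set of trajectory laws.
We write $\PP^\pi$ and $\E^\pi$ for the trajectory law of $\pi$ and its expectation.

The learner receives $N$ independent trajectories of an arbitrary policy $\piE$, called the expert.
It does not know $\rho$, $P$ or $\piE$, and it cannot interact with the MDP.

\paragraph{Trajectory-Level Discriminators}
The learner is given a nonempty class $\cF$ of functions $\cX\to[0,1]$.
The loss of its output $\widehat\pi$ and the minimax risk are
\[
\cL_\cF(\widehat\pi):=\sup_{f\in\cF}\big|\E^{\piE}f-\E^{\widehat\pi}f\big|,
\qquad
\Risk_N(\cF):=\inf_{\text{learner}}\ \sup_{\rho,P,\piE}\ \E\,\cL_\cF(\widehat\pi).
\]
If $\rho$ and $P$ are known and $|\cF|\le2^D$, the policy whose expectations are closest to the empirical ones has expected loss $\lesssim\sqrt{D/N}$.
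This is our benchmark.

\paragraph{Sequential Rademacher Complexity}
A \emph{tree} of depth $T$ is a sequence of maps $z_t$ defined on $\{\pm1\}^{t-1}$, $t\in[T]$.
With independent uniform signs $\xi_1,\dots,\xi_T$, and a supremum over $\cX$-valued trees, let
\[
\Rad_T(\cF):=\sup_{z}\ \E\sup_{f\in\cF}\frac1T\sum_{t=1}^T\xi_t f\big(z_t(\xi_1,\dots,\xi_{t-1})\big).
\]
This quantity is due to \cite{rst}.
For a finite class, $\Rad_T(\cF)\lesssim\sqrt{\log|\cF|/T}$ by Lemma~\ref{lem:dudley}.

\subsection{Related Works}
\paragraph{Imitation with Additive Rewards}
For Markov experts and returns in $[0,H]$, the offline minimax expected suboptimality is $\tTheta(SH^2/N)$ \cite{rajaraman}.
Our lower bound borrows from that paper the device of making the hard part of the MDP rare.
More general guarantees are stated in terms of a policy class \cite{foster} or a class of value functions \cite{viano}.
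In our setting both kinds of object are functions of the whole history.
The game between a planner and a no-regret reward player goes back to \cite{syed}.
Its tabular analyses with unknown transitions in \cite{shani,xu} use a number of interaction episodes proportional to $S^2A/\varepsilon^2$.

\paragraph{Models Learned by No-Regret Updates}
The closest algorithmic idea is that of Vemula et al.\ \cite{vemula}.
They decompose a performance gap into value-prediction errors along expert and learner trajectories, and they fit the model to these errors by online learning.
See also \cite{ren} for inverse reinforcement learning and \cite{dann} for simulators trained against a critic.
The reductions in \cite{vemula,ren} treat additive rewards and interact with the environment.
We use the same decomposition on the tree of histories and make it offline and minimax optimal.

Several components of our algorithm are known.
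The model update is the Prod rule of \cite{cms}.
The quadratic correction in our potential plays the role of the total variance argument of \cite{azar}.
Simulating rollouts from queues of logged transitions is due to \cite{mandel}, and we ration the queues with the exponential prices of \cite{aap}.
The discriminator is chosen by the relaxation of \cite{rss}, and we turn its regret bound into a uniform martingale bound as in \cite{rs}.

\paragraph{Comparisons of Theoretical Results}
The closest statistical results are those of \cite{lazzati}, and Table~\ref{tab:compare} lists them next to ours.
In the first five rows, returns lie in $[0,H]$ in each coordinate and the error is the $1$-Wasserstein distance.
In the last row the error is $\cL_\cF$.

\begin{table}[ht]
\centering
\caption{Number of demonstrations for accuracy $\varepsilon$ with a history-dependent expert, up to logarithmic factors}
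\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Objective & Transitions & Sample Complexity\\
\hline
\cite{lazzati} & one known reward & known & $H^2/\varepsilon^2$\\
\hline
\cite{lazzati} & one known reward & unknown & $SAH^6/\varepsilon^3$\\
\hline
\cite{lazzati} & all rewards & known & $SAH^3/\varepsilon^2$\\
\hline
Corollary~\ref{cor:robust} & all rewards & unknown & $\frac{SAH^2}{\varepsilon^2}\big(1+\min\{H,\varepsilon\sqrt S\}\big)$\\
\hline
Corollary~\ref{cor:vector} & $d$ known rewards, jointly & unknown & $\big(\frac H\varepsilon\big)^{\max\{d,2\}}+\frac{SAH^2}{\varepsilon}\min\{\frac H\varepsilon,\sqrt S\}$\\
\hline
Corollary~\ref{cor:minimax} & $2^D$ discriminators & unknown & $\frac D{\varepsilon^2}+\frac{SAH}{\varepsilon}\min\{\frac1\varepsilon,\sqrt S\}$ (tight)\\
\hline
\end{tabular}
\end{table}

\section{Lower Bounds}\label{sec:lower}
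There are two sources of error.
The first is the familiar cost of estimating the expert's expectations.

\begin{proposition}\label{prop:lower}
For every integer $1\le D\le A^H/2$ there is a class with $|\cF|=2^D$ and $\Risk_N(\cF)\gtrsim\min\{1,\sqrt{D/N}\}$.
This holds even if $\rho$ and $P$ are known.
\end{proposition}

The second comes from the unknown transitions.

\begin{theorem}\label{thm:lower}
Let $S\ge8$, $A\ge2$, $H\ge2\log_2A+4$ and $N\ge1$.
There is a function $f:\cX\to[0,1]$ with the following property.
For every learner there are an MDP and a deterministic expert, which maximizes $\E^\pi f$ in that MDP, such that
\[
\E\big[\E^{\piE}f-\E^{\widehat\pi}f\big]\gtrsim\min\{1,\Psi(N)\}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}.
In the construction for Theorem~\ref{thm:lower}, each of about $M$ cells hides $K\lesssim S$ signs in its transition law.
The history names a cell and one of $K$ orthogonal directions, and the agent must bet on the sign of the next transition in that direction.
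An expert who knows the model gains about $K^{-1/2}$.
A demonstration reveals only two bits, so the learner cannot compete until it has about $K$ demonstrations per cell.
Taking $K\simeq N/M$ gives $\sqrt{M/N}$.
Once $N>SM$ we can no longer increase $K$, so we offer the bet only with probability about $SM/N$.
This gives $\sqrt S\,M/N$.

With known transitions a single discriminator can be matched with error $\lesssim N^{-1/2}$.
Theorem~\ref{thm:lower} therefore isolates the price of not knowing them.
At large $N$ it exceeds the normalized additive-reward rate $SH/N$ of \cite{rajaraman} by a factor $A\sqrt S$.

\section{Adversarial-Model Imitation}\label{sec:algorithm}
We now describe an algorithm that attains the sum of the two lower bounds.

\subsection{The Algorithm}
Fix a confidence level $\delta\in(0,1)$ and set
\begin{equation}\label{eq:parameters}
\Lambda=\log\frac{9SMN}{\delta},\qquad n=\lfloor N/3\rfloor,\qquad T=\Big\lfloor\frac{n}{384\Lambda}\Big\rfloor .
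\end{equation}
We use three disjoint parts of the data: a pilot set $\cD_1$ and a replay set $\cD_2$ of $n$ demonstrations each, and a stream $\cD_3=(\tau_1^E,\dots,\tau_T^E)$.
Let $N_c$ be the number of visits to cell $c$ in $\cD_1$, and let $N_c(s')$ be the number of them that lead to $s'$.
The \emph{frequent} cells are $\cC=\{c:N_c\ge64\Lambda^2\}$, and the others are \emph{rare}.
The \emph{queue} of a cell lists the next states observed at that cell in $\cD_2$, in order.

In round $t\in[T]$ the algorithm holds a discriminator $f_t$, a model $(p_{t,c})_{c\in\cC}$ and prices $(b_t(c))_{c\in\cC}$.

\paragraph{Discriminator}
Let $\cG$ be the closed convex hull of $\cF\cup\{1-f:f\in\cF\}$.
We choose $f_t\in\cG$ by the no-regret rule of Lemma~\ref{lem:online}, applied to the gains $f\mapsto\nu_t(f)$ defined in Algorithm~\ref{alg:ami}.

\paragraph{Prices}
Let $U_t(c)$ be the number of entries read from the queue of $c$ before round $t$.
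We set
\begin{equation}\label{eq:price}
b_t(c)=\frac1n\exp\Big(\frac{U_t(c)}{w_c}\Big),\qquad w_c=\frac{N_c}{16\Lambda}.
\end{equation}

\paragraph{Planning}
On complete trajectories let $V_t=f_t$.
For a history $x$ that ends in state $s$ at step $h\le H$, let
\begin{equation}\label{eq:plan}
\begin{aligned}
Q_t(x,a)&=-b_t(c)+\sum_{s'}p_{t,c}(s')V_t(x,a,s')\qquad\text{for }c=(h,s,a)\in\cC,\\
V_t(x)&=\max\big(\{0\}\cup\{Q_t(x,a):(h,s,a)\in\cC\}\big).
\end{aligned}
\end{equation}
By induction $V_t\in[0,1]$.
The policy $\pi_t$ plays the smallest maximizer of $Q_t(x,\cdot)$ while $V_t(x)>0$.
At the first step $h\le H$ with $V_t(x_h)=0$ it \emph{quits}, which means that it plays action $1$ for the rest of the episode.

\paragraph{Model Update}
A fair sign $\sigma_t$ decides whether the path of round $t$ is a demonstration ($+1$) or a simulated rollout of $\pi_t$ ($-1$).
For each step $(x,a)$ of the path whose cell $c$ is frequent, let
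\begin{equation}\label{eq:update}
v=V_t(x,a,\cdot),\qquad m=p_{t,c}(v),\qquad g=(\sigma_t-2\kappa m)(v-m),\qquad
p_{t+1,c}(s')=p_{t,c}(s')\big(1+\eta_c\,g(s')\big).
\end{equation}
The other cells keep their models.
Thus the model becomes more optimistic where the expert goes and more pessimistic where the learner goes.
We initialize and tune it in one of two ways:
\begin{equation}\label{eq:tuning}
\begin{aligned}
&\text{cold start, if }T<SM\Lambda:&& p_{1,c}(s')=\frac1S,&&\kappa=\sqrt{\frac{M\Lambda}T},&&\eta_c=\frac\kappa4;\\
&\text{warm start, if }T\ge SM\Lambda:&& p_{1,c}(s')=\frac{N_c(s')+\Lambda}{N_c+S\Lambda},&&\kappa=\sqrt{\frac\Lambda T},&&\eta_c=\min\Big\{\frac13,\frac{\sqrt{S\Lambda}}{N_c}\Big\}.
\end{aligned}
\end{equation}
If $T\ge16M\Lambda$, then $\kappa\le1/4$, $|g|\le3/2$ and $|\eta_cg|\le1/2$.
Since $p_{t,c}(g)=0$, each $p_{t+1,c}$ is again a positive probability vector.

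\begin{algorithm}[ht]
\caption{Adversarial-model imitation (\AMI)}\label{alg:ami}
\begin{algorithmic}[1]
\State Compute $\cC$ from $\cD_1$, build the queues from $\cD_2$, and initialize the model by \eqref{eq:tuning}.
\For{$t=1$ to $T$}
\State Choose $f_t\in\cG$ from $\nu_1,\dots,\nu_{t-1}$. Compute $V_t$ and $\pi_t$ from \eqref{eq:price} and \eqref{eq:plan}.
\State Draw a fair sign $\sigma_t$.
\If{$\sigma_t=+1$}
\State Take $\tau_t^E$ as the path, and set $\nu_t=\delta_{\tau_t^E}$.
\Else
\State Run $\pi_t$ from the initial state of $\tau_t^E$, taking each next state to be the first unread entry of the queue of the current cell. End the path if $\pi_t$ quits.
\State Set $\nu_t=-\delta_\tau$ if the path is a complete trajectory $\tau$, and $\nu_t=0$ if $\pi_t$ quit.
\EndIf
\State Update the model along the path by \eqref{eq:update}.
\EndFor
\State Output the policy $\widehat\pi$ that draws $t$ uniformly from $[T]$ at the start of each episode and follows $\pi_t$. (If a queue ever runs out, output any policy.)
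\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound and Minimax Rate}
\begin{theorem}\label{thm:upper}
Let $\Lambda$ and $T$ be as in \eqref{eq:parameters}, and suppose that $T\ge16M\Lambda$.
For every class $\cF$, every MDP and every expert, with probability at least $1-\delta$ the output of {\AMI} satisfies
\[
\cL_\cF(\widehat\pi)\lesssim\Rad_T(\cF)+\sqrt{\frac\Lambda T}+\min\Big\{\sqrt{\frac{M\Lambda}T},\ \frac{\sqrt S\,M\Lambda}{T}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
Since $T\simeq N/\Lambda$, the last two terms are $\tO(N^{-1/2}+\Psi(N))$.
The condition on $T$ loses nothing.
If it fails, then $N\lesssim M\Lambda^2$, and the trivial bound $\cL_\cF\le1$ is already $\tO(\Psi(N))$.

The two branches of the minimum correspond to the two starts.
From a cold start the total relative entropy is at most $M\log S$, and the regret of the model is about $\sqrt{MT}$.
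From a warm start, cell $c$ has relative entropy about $S/N_c$ and is updated at most $N_c$ times.
Its regret is then about $\sqrt{(S/N_c)\cdot N_c}=\sqrt S$, however often it is visited.

Taking $\delta=1/(2N)$ and combining Theorem~\ref{thm:upper} with Proposition~\ref{prop:lower} and Theorem~\ref{thm:lower} gives the answer to the question of Section~\ref{sec:intro}.

\begin{corollary}[Minimax Rate]\label{cor:minimax}
Let $S\ge8$, $A\ge2$, $H\ge2\log_2A+4$, and let $1\le D\le A^H/2$ be an integer.
For every $N\ge1$,
\[
\sup_{|\cF|\le2^D}\Risk_N(\cF)=\tTheta\Big(\min\Big\{1,\ \sqrt{\frac DN}+\Psi(N)\Big\}\Big).
\]
Equivalently, for $\varepsilon$ below a universal constant, the sample complexity is
$\tTheta\big(D\varepsilon^{-2}+SAH\varepsilon^{-1}\min\{\varepsilon^{-1},\sqrt S\}\big)$.
\end{corollary}

In particular, when $D\ge SAH$, knowing the transitions improves the worst-case rate by at most logarithmic factors, at every sample size.
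This includes $N\ll S^2AH$, where a cell may be visited far too rarely for its transition law to be estimated.

\section{Return Distribution Matching}\label{sec:rdm}
We give two consequences for infinite classes.
Their proofs are in Appendix~\ref{app:rdm}.

\subsection{Unknown Rewards}
For a reward $r\in[0,1]^M$, let $G_r(\tau)=\sum_{h=1}^Hr(h,s_h,a_h)$, and let $\mu_r^\pi$ be the law of $G_r$ under $\pi$.
The robust matching problem of \cite{lazzati} asks for one policy with a small value of
\[
\mathcal W(\widehat\pi):=\sup_{r\in[0,1]^M}W_1\big(\mu_r^{\widehat\pi},\mu_r^{\piE}\big),
\]
where $W_1$ is the $1$-Wasserstein distance.

\begin{corollary}\label{cor:robust}
For $\varepsilon\in(0,H]$, {\AMI} achieves $\mathcal W(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$ from
\[
\tO\Big(\frac{SAH^2}{\varepsilon^2}\big(1+\min\{H,\varepsilon\sqrt S\}\big)\Big)
\]
demonstrations.
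Conversely, if $A\ge2$, every learner has $\E\,\mathcal W(\widehat\pi)\gtrsim H\min\{1,\sqrt{SA/N}\}$ on some instance, even if $\rho$ and $P$ are known.
\end{corollary}

The bound is always $\tO(SAH^3/\varepsilon^2)$, which \cite{lazzati} obtained with known transitions.
For $\varepsilon\lesssim S^{-1/2}$ it is smaller by a factor $H$ and matches the lower bound.

\subsection{Vector-Valued Returns}
Let $\psi:\cX\to[0,1]^d$ be any known statistic, for instance a vector of $d$ returns divided by $H$.
Let $\mu_\psi^\pi$ be its law under $\pi$, and define $W_1$ with the sup norm on $[0,1]^d$.

\begin{corollary}\label{cor:vector}
For $\varepsilon\in(0,1]$, {\AMI} achieves $W_1(\mu_\psi^{\widehat\pi},\mu_\psi^{\piE})\le\varepsilon$ with probability at least $1-\delta$ from
\[
\tO\Big(\varepsilon^{-\max\{d,2\}}+\frac{SAH}\varepsilon\min\Big\{\frac1\varepsilon,\sqrt S\Big\}\Big)
\]
demonstrations, where the hidden factors may depend on $d$.
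\end{corollary}

The first term is the usual cost of estimating a law on $[0,1]^d$ from independent samples, and it carries no polynomial factor in $S$, $A$ or $H$.
The statistic need not be additive, so maximum drawdowns and hitting times are covered.
The case $d=1$ also shows that the $\varepsilon^{-3}$ dependence conjectured in \cite{lazzati} is not necessary.

\section{Concluding Remarks}
We have shown that, in offline imitation with trajectory-level discriminators, unknown transitions add $\tTheta(\min\{SAH/\varepsilon^2,S^{3/2}AH/\varepsilon\})$ demonstrations in the worst case.
This rate is attained by training the model as an adversary.
Several questions remain.
\begin{itemize}
\item
Corollary~\ref{cor:minimax} concerns the worst class of a given size.
For a specific class the price of unknown transitions can be smaller, and we have not shown that the second terms in Corollaries~\ref{cor:robust} and~\ref{cor:vector} are necessary.
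\item
Theorem~\ref{thm:upper} uses sequential Rademacher complexity.
We do not know whether the classical Rademacher complexity can replace it for every class.
\item
The planning step \eqref{eq:plan} runs over all histories, and the discriminator rule can also be expensive.
It would be useful to identify the classes for which the same rate is attainable in polynomial time.
\end{itemize}

\appendix

\section{Technical Lemmas}\label{app:technical}
The lemmas in this appendix are standard.
We include the short proofs.

\begin{lemma}\label{lem:binomial}
Let $X$ be binomial with mean $\mu$.
Each of $X\le2\mu+\Lambda$ and $X\ge\mu/2-\Lambda$ fails with probability at most $e^{-\Lambda}$.
The bound $|X-\mu|\le\sqrt{2\mu\Lambda}+\Lambda$ fails with probability at most $2e^{-\Lambda}$.
\end{lemma}
\begin{proof}
The first two claims follow from Markov's inequality, since $\E e^{X}\le e^{(e-1)\mu}$ and $\E e^{-X}\le e^{-(1-1/e)\mu}$.
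The third follows from Bernstein's inequality.
\end{proof}

\begin{lemma}\label{lem:information}
Let $\theta$ be uniform on $\{\pm1\}^k$, let $Y$ be any observation, and let $\bar\theta=\E[\theta\mid Y]$.
Then $\E\|\bar\theta\|_2^2\le2I(\theta;Y)$.
\end{lemma}
\begin{proof}
The coordinates are independent, so $I(\theta;Y)\ge\sum_iI(\theta_i;Y)$.
By Pinsker's inequality, $I(\theta_i;Y)\ge\E\bar\theta_i^2/2$.
\end{proof}

\begin{lemma}\label{lem:assouad}
Let $\theta$ be uniform on $\{\pm1\}^k$ and let $\gamma=\min\{1,\sqrt{k/(8N)}\}$.
Observe $N$ independent draws from the law $q_\theta(i,y)=(1+\gamma y\theta_i)/(2k)$ on $[k]\times\{\pm1\}$.
Every estimator $\widehat\beta\in\RR^k$ satisfies $\E\|\widehat\beta-\gamma\theta\|_1\ge k\gamma/2$.
\end{lemma}
\begin{proof}
The relative entropy of $q_\theta$ from the uniform law is at most the $\chi^2$-divergence, which is $\gamma^2$.
So the mutual information is at most $N\gamma^2\le k/8$.
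Lemma~\ref{lem:information} and the Cauchy--Schwarz inequality give $\E\|\bar\theta\|_1\le k/2$.
Given the data, each value of $\theta_i$ has probability at least $(1-|\bar\theta_i|)/2$.
Hence the conditional mean of $|\widehat\beta_i-\gamma\theta_i|$ is at least $\gamma(1-|\bar\theta_i|)$.
Sum over $i$.
\end{proof}

The next lemma is the relaxation argument of \cite{rss}.

\begin{lemma}\label{lem:online}
Let $R=4T\Rad_T(\cF)+4\sqrt T$.
There is a deterministic rule that chooses $f_t\in\cG$ from $\nu_1,\dots,\nu_{t-1}$ such that, for all signed measures $\nu_1,\dots,\nu_T$ on $\cX$ with $\|\nu_t\|_1\le1$,
\[
\max_{f\in\cG}\sum_{t=1}^T\nu_t(f)\le R+\sum_{t=1}^T\nu_t(f_t).
\]
\end{lemma}
\begin{proof}
Let $\Phi_0(\mu)=\max_{f\in\cG}\mu(f)$ and $\Phi_k(\mu)=\max_{z\in\cX}\E\,\Phi_{k-1}(\mu+2\xi\delta_z)$, where $\xi$ is a uniform sign.
By induction, each $\Phi_k$ is convex and satisfies $\Phi_k(\mu+\mu')\le\Phi_k(\mu)+\Phi_0(\mu')$.
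Let $\nu,\nu'$ be independent draws from any law on $\{\pm\delta_z:z\in\cX\}$.
Then
\begin{align*}
\E\Phi_{k-1}(\mu+\nu)-\Phi_0(\E\nu)
&\le\E\Phi_{k-1}(\mu+\nu-\E\nu)
\le\E\Phi_{k-1}\big(\mu+\xi(\nu-\nu')\big)\\
&\le\E\Phi_{k-1}(\mu+2\xi\nu)\le\Phi_k(\mu).
\end{align*}
By the minimax theorem, some $f\in\cG$ satisfies $\Phi_{k-1}(\mu+\nu)-\nu(f)\le\Phi_k(\mu)$ for all $\nu=\pm\delta_z$.
By convexity the same holds whenever $\|\nu\|_1\le1$.
Let $f_t$ be this function for $k=T-t+1$ and $\mu=\nu_1+\dots+\nu_{t-1}$.
Telescoping bounds the regret by $\Phi_T(0)=2T\Rad_T(\cG)$.

It remains to compare $\cG$ with $\cF$.
Fix a tree and $f_0\in\cF$, and write $\mu=\sum_t\xi_t\delta_{z_t}$.
Then
\[
\max_{f\in\cG}\mu(f)\le\sup_{f\in\cF}\mu(f-f_0)+\sup_{f\in\cF}\mu(f_0-f)+|\mu(f_0)|+|\mu(1-f_0)|,
\]
because all four terms are nonnegative.
The first two have mean at most $T\Rad_T(\cF)$; for the second, use the mirrored tree.
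The last two have mean at most $\sqrt T$.
\end{proof}

A set of real-valued trees is a \emph{sequential $\beta$-cover} of $\cF$ on a tree $z$ if, for every $f\in\cF$ and every sign sequence, one of its members is within $\beta$ of $f(z_t)$ at every $t$ along that sequence.
Let $\cN(\beta)$ be the smallest size of such a cover, maximized over trees $z$ of depth $T$.
A sup-norm $\beta$-net of $\cF$ gives a sequential cover of the same size.

\begin{lemma}[Sequential Dudley bound \cite{rst}]\label{lem:dudley}
For every $\alpha\in(0,1]$,
\[
\Rad_T(\cF)\le4\alpha+\frac{12}{\sqrt T}\int_\alpha^1\sqrt{\log\cN(\beta)}\,d\beta .
\]
\end{lemma}

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Proposition~\ref{prop:lower}}
Let the MDP stay in one known state, so that a trajectory is a sequence of actions.
Label $2D$ of these sequences by the pairs $(i,y)\in[D]\times\{\pm1\}$.
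The expert draws a label from the law $q_\theta$ of Lemma~\ref{lem:assouad}, with $k=D$, and plays that sequence.
For $v\in\{\pm1\}^D$, let $f_v$ equal $(1+v_iy)/2$ on the sequence labeled $(i,y)$, and $1/2$ elsewhere.
Let $\cF=\{f_v\}$.

Put $\widehat\beta_i=D\big(\PP^{\widehat\pi}(i,+1)-\PP^{\widehat\pi}(i,-1)\big)$, which is determined by the learner's output.
Then $\E^{\widehat\pi}f_v-\E^{\piE}f_v=\langle v,\widehat\beta-\gamma\theta\rangle/(2D)$.
Hence $\cL_\cF(\widehat\pi)=\|\widehat\beta-\gamma\theta\|_1/(2D)$, whose mean is at least $\gamma/4$ by Lemma~\ref{lem:assouad}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Parameters}
Let $\ell=\lfloor\log_2A\rfloor$ and $B=\lfloor S/8\rfloor$.
Let $K$ be the largest power of two that is at most $\min\{B,\max\{1,N/M\}\}$, and set
\[
M'=(H-\ell-2)\,B\,2^\ell\ge\frac H2\cdot\frac S{16}\cdot\frac A2=\frac M{64},
\qquad
\omega=\min\Big\{1,\frac{KM'}{36N}\Big\}.
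\]
Let $\chi_1,\dots,\chi_K\in\{\pm1\}^K$ be the rows of a Hadamard matrix, so that
\begin{equation}\label{eq:parseval}
\frac1K\sum_{j=1}^K\langle\chi_j,x\rangle^2=\|x\|_2^2\qquad\text{for all }x\in\RR^K.
\end{equation}

\paragraph{The MDPs}
We use one absorbing sink, two \emph{bit} states, $K$ \emph{direction} states, $B$ \emph{ready} states, $B$ \emph{critical} states, and $2K$ \emph{outcome} states $(i,y)\in[K]\times\{\pm1\}$.
Their number is at most $3+5B\le S$.
With probability $1-\omega$ the episode starts in the sink.
Otherwise it is \emph{active} and proceeds as follows, where $h$ is uniform on $\{\ell+3,\dots,H\}$.
\begin{enumerate}
\item At steps $1,\dots,h-3$ the states are independent uniform bits. The first $\ell$ of them encode an action $a^*\in[2^\ell]$.
\item At step $h-2$ the state is a uniform direction $j\in[K]$.
\item At step $h-1$ the state is the ready state with a uniform index $s\in[B]$.
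\item At step $h$ the state is the critical state with the same index $s$.
\item If $a_h\in[2^\ell]$, the next state is $(i,\theta_{(h,s,a_h),i})$ with $i$ uniform on $[K]$. Otherwise it is the sink. Outcome states lead to the sink.
\end{enumerate}
The uniform law of $h$ is produced by letting the probability of leaving the bit states depend on the step, so this is an MDP.
Its parameter $\theta$ consists of one vector $\theta_c\in\{\pm1\}^K$ for each of the $M'$ triples $c=(h,s,a)$ in item~5.
Up to and including step $h$, the states depend neither on $\theta$ nor on the actions.
In an active episode, the triple $c=(h,s,a^*)$ and the direction $j$ are independent and uniform, and both are determined by the history at step $h-1$.

\paragraph{The Discriminator and the Expert}
Define the \emph{bet} $\zeta$ to be $+1$ if $a_{h-1}=1$, and $-1$ otherwise.
If the trajectory has the active form above, with $a_h=a^*$ and $s_{h+1}=(i,y)$, let
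\[
f=\tfrac12+\tfrac12\,\zeta\,\chi_j(i)\,y.
\]
On all other trajectories let $f=1/2$.
This function does not depend on $\theta$.
For a policy $\pi$, let $\beta^\pi(c,j)\in[-1,1]$ be the mean of $\zeta\mathbf 1\{a_h=a^*\}$ given an active episode with these values of $c$ and $j$.
For fixed $\pi$ this number does not depend on $\theta$, and
\begin{equation}\label{eq:value}
\E^\pi f=\frac12+\frac{\omega}{2K}\cdot\frac1{M'K}\sum_{c,j}\beta^\pi(c,j)\langle\chi_j,\theta_c\rangle .
\end{equation}
The expert plays $a_{h-1}=1$ if $\langle\chi_j,\theta_c\rangle\ge0$ and $a_{h-1}=2$ otherwise.
It plays $a_h=a^*$, and action $1$ at all other steps.
It is deterministic, and it maximizes \eqref{eq:value}.

\paragraph{The Gap}
Draw $\theta$ uniformly.
The variable $X=\langle\chi_j,\theta_c\rangle$ is a sum of $K$ independent signs, so H\"older's inequality gives
\begin{equation}\label{eq:expertgain}
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\sqrt{K/3}.
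\end{equation}
The demonstrations consist of a part that is independent of $\theta$, which includes the set of active episodes, together with the two bits $(\zeta,y)$ of each active episode.
Their mutual information with $\theta$ is therefore at most $2\omega N\log2$.
Let $\bar\theta$ be the posterior mean.
Lemma~\ref{lem:information} gives
\[
\frac1{M'}\sum_c\E\|\bar\theta_c\|_2^2\le\frac{3\omega N}{M'}\le\frac K{12}.
\]
The coefficients $\beta^{\widehat\pi}$ depend only on the data and on the learner's own randomness.
By \eqref{eq:parseval} and the Cauchy--Schwarz inequality,
\[
\frac1{M'K}\sum_{c,j}\E\big[\beta^{\widehat\pi}(c,j)\langle\chi_j,\theta_c\rangle\big]
\le\frac1{M'K}\sum_{c,j}\E|\langle\chi_j,\bar\theta_c\rangle|\le\sqrt{K/12}.
\]
Together with \eqref{eq:value} and \eqref{eq:expertgain}, this yields
\[
\E\big[\E^{\piE}f-\E^{\widehat\pi}f\big]\ge\frac\omega{2K}\Big(\sqrt{\frac K3}-\sqrt{\frac K{12}}\Big)=\frac{\omega}{4\sqrt{3K}}
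\gtrsim\min\Big\{\frac1{\sqrt K},\ \frac{\sqrt K\,M}N\Big\}.
\]
If $N\le M$, then $K=1$ and the minimum is $1$.
If $M<N\le BM$, then $K\simeq N/M$ and the minimum is $\simeq\sqrt{M/N}$.
If $N>BM$, then $K\simeq S$ and $KM\le N$, so the minimum is $\simeq\sqrt S\,M/N$.
The bound holds on average over $\theta$, and hence for some $\theta$. \qed

\section{Proof for \AMI}\label{app:upper}
We prove Theorem~\ref{thm:upper}.
Throughout, $T\ge16M\Lambda$, so $\kappa\le1/4$.
Note also that $\Lambda\ge2$ and $\Lambda\ge\log(n+S)$.
Cells are indexed by the step, so a path visits each cell at most once.

\subsection{Preliminary Analysis}
\paragraph{An Ideal Process}
Give each cell $c$ an infinite tape of independent draws from $P_c$.
The tapes are independent of each other, of $\cD_1$ and $\cD_3$, and of the signs $\sigma_t$.
Generate $\cD_2$ by running the expert $n$ times and answering its $i$-th visit to $c$ with the $i$-th entry of the tape of $c$.
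This gives $\cD_2$ its correct law, and each queue is a prefix of the corresponding tape.

The \emph{ideal process} is Algorithm~\ref{alg:ami} with the tapes in place of the queues.
We analyze this process, and Lemma~\ref{lem:prices} shows that with high probability it coincides with the algorithm.
We reveal its randomness in the following order: first $\cD_1$, and then, in each round, the sign, the initial state, and the actions and states of the path one at a time.
In both kinds of round, the state that follows cell $c$ has conditional law $P_c$ given everything revealed before it.
In a demonstration this is the Markov property of the MDP.
In a rollout it holds because an unread tape entry is used.

\begin{lemma}\label{lem:good}
Let $N_c'$ and $N_c''$ be the numbers of visits to $c$ in $\cD_2$ and $\cD_3$.
There is an event $\mathcal E$ of probability at least $1-(4M+2SMn)e^{-\Lambda}$ on which the following hold.
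\begin{enumerate}
\item[(a)] For frequent $c$, $N_c'\ge N_c/8$ and $N_c''\le w_c/2$.
\item[(b)] For rare $c$, $N_c''\le2\Lambda$.
\item[(c)] For frequent $c$, the warm start satisfies $\KL(P_c\|p_{1,c})\le\min\{\Lambda,\,24S\Lambda/N_c\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d_c$ be the probability that the expert visits $c$.
By Lemma~\ref{lem:binomial}, except with probability $4Me^{-\Lambda}$, every cell satisfies
\[
\frac{N_c-\Lambda}2\le nd_c\le2N_c+2\Lambda,\qquad
N_c'\ge\frac{nd_c}2-\Lambda,\qquad
N_c''\le2Td_c+\Lambda\le\frac{2N_c+2\Lambda}{192\Lambda}+\Lambda .
\]
If $N_c\ge64\Lambda^2$, then $N_c'\ge(N_c-5\Lambda)/4\ge N_c/8$ and $N_c''\le\frac{3N_c}{192\Lambda}+\frac{N_c}{64\Lambda}=w_c/2$.
If $N_c<64\Lambda^2$, then $N_c''\le\frac{130}{192}\Lambda+\Lambda\le2\Lambda$.
This proves (a) and (b).

For (c), generate $\cD_1$ from a separate family of tapes.
Apply the last claim of Lemma~\ref{lem:binomial} to every cell, every next state, and every prefix length up to $n$.
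Except with probability $2SMne^{-\Lambda}$, the numbers $X=N_c(s')$ and $\mu=N_cP_c(s')$ then satisfy $|X-\mu|\le\sqrt{2\mu\Lambda}+\Lambda$ for all $c$ and $s'$.
Since $\sqrt{2\mu\Lambda}\le\mu/2+\Lambda$, we get $\mu\le4(X+\Lambda)$, and therefore
\[
(\mu-X-\Lambda)^2\le4\mu\Lambda+8\Lambda^2\le24\Lambda(X+\Lambda).
\]
Let $q(s')=(N_c(s')+\Lambda)/N_c$, so that $p_{1,c}=q/\|q\|_1$.
Using $\log x\le x-1$ twice,
\[
\KL(P_c\|p_{1,c})=\sum_{s'}P_c(s')\log\frac{P_c(s')}{q(s')}+\log\|q\|_1
\le\sum_{s'}\frac{(P_c(s')-q(s'))^2}{q(s')}\le\frac{24S\Lambda}{N_c}.
\]
Finally, $p_{1,c}(s')\ge1/(n+S)$, so $\KL(P_c\|p_{1,c})\le\log(n+S)\le\Lambda$.
\end{proof}

For the analysis, set $b_t(c)=1$ on rare cells.
Let $B_t$ be the sum of $b_t(c)$ over the cells visited by the path of round $t$.

\begin{lemma}\label{lem:prices}
On $\mathcal E$, no queue runs out, each frequent cell $c$ is updated at most $N_c/4$ times, and
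\[
\sum_{t=1}^T\sigma_tB_t\le2M\Lambda .
\]
\end{lemma}
\begin{proof}
Fix a frequent cell $c$ and let $U=U_{T+1}(c)$.
A rollout uses $c$ only if the corresponding value of $Q_t$ is positive.
This requires $b_t(c)<1$, that is, $U_t(c)<w_c\log n\le N_c/16$.
Hence $U\le N_c/16+1\le N_c/8\le N_c'$, so the queue is long enough.
The number of updates is at most $U+N_c''\le N_c/4$.

The price of $c$ never decreases and ends at $\bar b=e^{U/w_c}/n$.
The demonstrations therefore pay at most $N_c''\bar b\le w_c\bar b/2$ at $c$.
Since $w_c\ge1$, the rollouts pay
\[
\frac1n\sum_{u=0}^{U-1}e^{u/w_c}=\frac{\bar b-1/n}{e^{1/w_c}-1}\ge\frac{w_c}2\Big(\bar b-\frac1n\Big).
\]
So $c$ contributes at most $w_c/(2n)\le1$ to $\sum_t\sigma_tB_t$.
A rare cell is visited only by demonstrations and contributes at most $N_c''\le2\Lambda$.
\end{proof}

\subsection{The Gain of the Discriminator}
The main step is to bound $\sum_t\nu_t(f_t)$.
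Index the model updates by $i$, in the order in which their steps are revealed.
Let $c_i$ and $g_i$ be the cell and the function $g$ in \eqref{eq:update}, and let $y_i$ be the next state on the path.
Put
\[
Z_i=g_i(y_i)-\tfrac49\kappa\,g_i(y_i)^2 .
\]
Let $s_{t,1}$ be the initial state of $\tau_t^E$.

\begin{lemma}\label{lem:pathwise}
In every realization of the ideal process,
\[
\sum_{t=1}^T\nu_t(f_t)\le\sum_{t=1}^T\sigma_tV_t(s_{t,1})+\kappa T+\sum_{t=1}^T\sigma_tB_t+\sum_iZ_i .
\]
\end{lemma}
\begin{proof}
Fix a round and let $\varphi(u)=\sigma_tu-\kappa u^2$ on $[0,1]$.
Then $\varphi'\in[\frac12,1]$ if $\sigma_t=+1$, and $\varphi'\in[-\frac32,-1]$ if $\sigma_t=-1$.
Let $x_1,\dots,x_J$ be the histories along the path.
Either $J=H+1$ and $V_t(x_J)=f_t(x_J)$, or the rollout quit at $x_J$ and $V_t(x_J)=0$.
In both cases $\nu_t(f_t)=\sigma_tV_t(x_J)$.
Hence
\begin{equation}\label{eq:telescope}
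\nu_t(f_t)-\sigma_tV_t(s_{t,1})-\kappa\le\sum_{h<J}\big[\varphi(V_t(x_{h+1}))-\varphi(V_t(x_h))\big].
\end{equation}

Consider a step whose cell $c$ is rare.
Then $\sigma_t=+1$, and the summand is at most $1=\sigma_tb_t(c)$.

Now consider a step whose cell $c$ is frequent.
Let $i$ be its update, with $v$ and $m$ as in \eqref{eq:update}.
By \eqref{eq:plan}, $m-V_t(x_h)\le b_t(c)$, with equality in a rollout.
The bounds on $\varphi'$ give, for either sign,
\[
\varphi(m)-\varphi(V_t(x_h))\le\sigma_tb_t(c).
\]
Moreover $V_t(x_{h+1})=v(y_i)$, $g_i=\varphi'(m)(v-m)$ and $|\varphi'(m)|\le3/2$.
Therefore
\[
\varphi(V_t(x_{h+1}))-\varphi(m)=g_i(y_i)-\kappa\,(v(y_i)-m)^2\le Z_i .
\]
Insert these bounds in \eqref{eq:telescope} and sum over $t$.
\end{proof}

The negative quadratic term in $Z_i$ pays for the random fluctuations of the path.
With a cold start it also pays for the second-order term in the regret of the model.

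\begin{lemma}\label{lem:model}
With probability at least $1-e^{-\Lambda}$,
\[
\sum_iZ_i\le\frac{8\Lambda}\kappa+\sum_{c\in\cC}\bigg[\frac{\KL(P_c\|p_{1,c})}{\eta_c}+\Big(\eta_c-\frac\kappa4\Big)\sum_{i:\,c_i=c}P_c(g_i^2)\bigg].
\]
\end{lemma}
\begin{proof}
The pair $(c_i,g_i)$ is determined before $y_i$ is revealed, and $y_i$ has conditional law $P_{c_i}$.
Since $|g_i|\le3/2$ and $\kappa\le1/4$, we have $|Z_i|\le\frac76|g_i(y_i)|$.
Take $\lambda=\kappa/8$, so that $|\lambda Z_i|\le1$.
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\frac1\lambda\log\E\big[e^{\lambda Z_i}\mid\text{past}\big]
\le P_{c_i}(g_i)-\Big(\frac49-\frac{49}{288}\Big)\kappa P_{c_i}(g_i^2)
\le P_{c_i}(g_i)-\frac\kappa4P_{c_i}(g_i^2).
\]
The number of updates is random, but we may assign $g=0$ to each of the $TH$ pairs $(t,h)$ at which no update occurs.
Markov's inequality for the resulting exponential supermartingale shows that, with probability at least $1-e^{-\Lambda}$,
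\begin{equation}\label{eq:supermartingale}
\sum_iZ_i\le\frac{8\Lambda}\kappa+\sum_i\Big[P_{c_i}(g_i)-\frac\kappa4P_{c_i}(g_i^2)\Big].
\end{equation}

Next, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.
So an update $i$ of cell $c$ in round $t$ satisfies
\[
\KL(P_c\|p_{t,c})-\KL(P_c\|p_{t+1,c})=P_c\big(\log(1+\eta_cg_i)\big)\ge\eta_cP_c(g_i)-\eta_c^2P_c(g_i^2).
\]
Summing over the updates of $c$ and using $\KL\ge0$, we obtain
\[
\sum_{i:\,c_i=c}P_c(g_i)\le\frac{\KL(P_c\|p_{1,c})}{\eta_c}+\eta_c\sum_{i:\,c_i=c}P_c(g_i^2).
\]
Substituting this in \eqref{eq:supermartingale} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:gain}
On $\mathcal E$, except on an event of probability at most $2e^{-\Lambda}$,
\[
\sum_{t=1}^T\nu_t(f_t)\lesssim\sqrt{T\Lambda}+\min\big\{\sqrt{MT\Lambda},\ \sqrt S\,M\Lambda\big\}.
\]
\end{proposition}
\begin{proof}
We bound the terms in Lemma~\ref{lem:pathwise}.
The sign $\sigma_t$ is independent of $s_{t,1}$ and of the earlier rounds, which determine $V_t$.
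By the Azuma--Hoeffding inequality, $\sum_t\sigma_tV_t(s_{t,1})\le\sqrt{2T\Lambda}$ except with probability $e^{-\Lambda}$.
By Lemma~\ref{lem:prices}, $\sum_t\sigma_tB_t\le2M\Lambda$.
This is at most twice the minimum in the statement, because $T\ge M\Lambda$.
For the remaining two terms we use Lemma~\ref{lem:model}.

\emph{Cold start.}
Here $T<SM\Lambda$, so the minimum equals $\sqrt{MT\Lambda}$.
We have $\eta_c=\kappa/4$ and $\KL(P_c\|p_{1,c})\le\log S\le\Lambda$.
Hence
\[
\kappa T+\sum_iZ_i\le\kappa T+\frac{8\Lambda+4M\Lambda}\kappa\le13\sqrt{MT\Lambda}.
\]

\emph{Warm start.}
Here the minimum equals $\sqrt S\,M\Lambda$.
By Lemma~\ref{lem:good}(c), $\KL(P_c\|p_{1,c})/\eta_c\le\max\{3\Lambda,24\sqrt{S\Lambda}\}$.
By Lemma~\ref{lem:prices},
\[
\eta_c\sum_{i:\,c_i=c}P_c(g_i^2)\le\frac{\sqrt{S\Lambda}}{N_c}\cdot\frac{N_c}4\cdot\frac94\le\sqrt{S\Lambda}.
\]
Hence $\kappa T+\sum_iZ_i\le9\sqrt{T\Lambda}+25\sqrt S\,M\Lambda$.
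\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\bar\nu_t$ be the conditional mean of $\nu_t$ in the ideal process, given $\cD_1$ and the earlier rounds.
Then $\bar\nu_t=\frac12(\PP^{\piE}-\widetilde\PP_t)$, where $\widetilde\PP_t$ is the restriction of $\PP^{\pi_t}$ to the trajectories on which $\pi_t$ does not quit.
Every $f\in\cG$ is nonnegative, so $\bar\nu_t(f)\ge\frac12(\E^{\piE}f-\E^{\pi_t}f)$.
Since $\cG$ contains both $f$ and $1-f$ for each $f\in\cF$,
\begin{equation}\label{eq:final}
\frac T2\,\cL_\cF(\widehat\pi)\le\max_{f\in\cG}\sum_t\bar\nu_t(f)
\le\max_{f\in\cG}\sum_t\nu_t(f)+\max_{f\in\cG}\sum_t(\bar\nu_t-\nu_t)(f).
\end{equation}
By Lemma~\ref{lem:online}, the first term on the right is at most $R+\sum_t\nu_t(f_t)$.

For the second term, apply the rule of Lemma~\ref{lem:online} to the measures $(\bar\nu_t-\nu_t)/2$.
This step occurs only in the analysis.
It produces functions $f_t'\in\cG$, each determined before round $t$, such that the second term is at most $2R+\sum_t(\bar\nu_t-\nu_t)(f_t')$.
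The last sum is a martingale, and each increment lies in a predictable interval of length $2$.
By the Azuma--Hoeffding inequality, it is at most $\sqrt{2T\Lambda}$ except with probability $e^{-\Lambda}$.

Combining these bounds with Proposition~\ref{prop:gain} and the value of $R$ gives
\[
T\,\cL_\cF(\widehat\pi)\lesssim T\Rad_T(\cF)+\sqrt{T\Lambda}+\min\big\{\sqrt{MT\Lambda},\ \sqrt S\,M\Lambda\big\}.
\]
The total failure probability is at most $(4M+2SMn+3)e^{-\Lambda}\le9SMNe^{-\Lambda}=\delta$.
On $\mathcal E$ the ideal process and Algorithm~\ref{alg:ami} have the same output, by Lemma~\ref{lem:prices}. \qed

\section{Proofs in Section~\ref{sec:rdm}}\label{app:rdm}
Let $\mathcal U_d$ be the class of functions $[0,1]^d\to[0,1]$ that are $1$-Lipschitz for the sup norm.
By Kantorovich--Rubinstein duality, $W_1(\mu,\mu')=\sup_{u\in\mathcal U_d}|\int u\,d\mu-\int u\,d\mu'|$ for laws on $[0,1]^d$.
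The class $\mathcal U_d$ has a sup-norm $\beta$-net of size $\exp(C_d\beta^{-d})$ for $\beta\in(0,1]$, where $C_d$ depends only on $d$ \cite{kt}.

\subsection{Proof of Corollary~\ref{cor:robust}}
\paragraph{Upper Bound}
Take $\cF=\{u(G_r/H):u\in\mathcal U_1,\ r\in[0,1]^M\}$, so that $\mathcal W=H\cL_\cF$.
We build a sequential cover from a mistake bound, following \cite{bps}.
Let $\phi(\tau)\in\{0,1\}^M$ indicate the cells visited by $\tau$.
Then $G_r(\tau)=\langle r,\phi(\tau)\rangle$ and $\|\phi(\tau)\|_2^2=H$.

Fix $r$, a scale $\beta\in(0,1]$, and the sequence $z_1,\dots,z_T$ along a path of a tree.
Start from $\widehat r=0$.
At time $t$, as long as $\Delta=\langle r-\widehat r,\phi(z_t)\rangle/H$ satisfies $|\Delta|>\beta$, add $\beta\operatorname{sign}(\Delta)\phi(z_t)$ to $\widehat r$.
Each such correction reduces $\|r-\widehat r\|_2^2$ by $2\beta H|\Delta|-\beta^2H\ge\beta^2H$.
Since $\|r\|_2^2\le M$, there are at most $SA/\beta^2$ corrections in total.

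The list of the times and signs of the corrections determines $\widehat r$ at each time $t$ as a function of $z_1,\dots,z_t$.
Each list therefore defines a real-valued tree, whose value at time $t$ is $\langle\widehat r,\phi(z_t)\rangle/H$ after the corrections at that time.
There are at most $(2T+1)^{SA/\beta^2}$ lists, and their trees form a sequential $\beta$-cover of $\{G_r/H\}$.
Clip the trees to $[0,1]$ and compose them with a $\beta$-net of $\mathcal U_1$.
This gives a sequential $2\beta$-cover of $\cF$, so
\[
\log\cN(2\beta)\lesssim SA\,\beta^{-2}\log(2T+1).
\]
Lemma~\ref{lem:dudley} with $\alpha=1/T$ yields $\Rad_T(\cF)\lesssim\sqrt{SA/T}\,\log^{3/2}(2T+1)$.
By Theorem~\ref{thm:upper}, $\mathcal W(\widehat\pi)=\tO\big(H\sqrt{SA/N}+H\Psi(N)\big)$.
Solving for $N$ gives the stated bound.

\paragraph{Lower Bound}
Let the initial state be uniform and let every state be absorbing.
Group the actions at each state into $\lfloor A/2\rfloor$ pairs.
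This labels the paired state-action pairs by $(i,y)\in[k]\times\{\pm1\}$, where $k=S\lfloor A/2\rfloor$.
The law $q_\theta$ of Lemma~\ref{lem:assouad} has a uniform state marginal.
The expert draws its first action so that $(s_1,a_1)\sim q_\theta$, and then repeats that action.

For $v\in\{\pm1\}^k$, let the reward at every step be $(1+v_iy)/2$ on the label $(i,y)$, and $1/2$ on an unpaired action.
Let $\widehat\beta_i$ be $k/H$ times the difference between the expected numbers of visits of $\widehat\pi$ to $(i,+1)$ and to $(i,-1)$.
The MDP is known, so $\widehat\beta$ is an estimator.
The mean returns of $\widehat\pi$ and $\piE$ differ by $H\langle v,\widehat\beta-\gamma\theta\rangle/(2k)$, and $W_1$ dominates the difference of means.
Hence $\mathcal W(\widehat\pi)\ge H\|\widehat\beta-\gamma\theta\|_1/(2k)$.
By Lemma~\ref{lem:assouad}, its mean is at least $H\gamma/4\gtrsim H\min\{1,\sqrt{SA/N}\}$. \qed

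\subsection{Proof of Corollary~\ref{cor:vector}}
Take $\cF=\{u\circ\psi:u\in\mathcal U_d\}$, so that $\cL_\cF(\widehat\pi)=W_1(\mu_\psi^{\widehat\pi},\mu_\psi^{\piE})$ and $\log\cN(\beta)\le C_d\beta^{-d}$.
Lemma~\ref{lem:dudley} with $\alpha=T^{-1/\max\{d,2\}}$ gives $\Rad_T(\cF)\le C_d'\,T^{-1/\max\{d,2\}}\log T$.
By Theorem~\ref{thm:upper}, the error is $\tO\big(N^{-1/\max\{d,2\}}+\Psi(N)\big)$.
Solving for $N$ completes the proof. \qed

\end{document}
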